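# On Meeting Consumption Targets under a Credit Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Long and Sim (2015) showed that a firm with unlimited credit at a common interest rate minimizes the Consumption Shortfall Risk (CSR) criterion by consuming at target until the last period. We ask what a credit limit $B$ costs over $T$ periods, starting from exponential utility and zero interest. Consider stationary convex operations with bounded cash flows, a bounded effect of the initial state, and targets that can be exceeded in the long run. For $B$ at least an explicit threshold, we prove that the least CSR is $(\kappa+o(1))\log(T/(B+1))$ as $T/(B+1)\to\infty$, whereas it stays bounded under unlimited credit. We identify $\kappa$ and construct hedging policies that approach it. For IID net cash flows with positive mean whose losses have all exponential moments, an integral test decides whether growth under a fixed limit is logarithmic. For normal net cash flows with mean $\mu>0$ and variance $\sigma^2$, the least CSR is asymptotic to $(\sigma^2/4\mu)\log^2T$, while every policy that meets its target until credit runs out incurs at least order $\sqrt T$. For bounded IID cash flows, we also find the order of growth for every concave utility with a positive derivative at zero.

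**Keywords:** targets, riskiness index, credit limits, risk-sensitive control

# 1 Introduction

A firm that has committed to a level of wages or dividends can honor the commitment in a bad period by borrowing. Its credit line, however, is finite. The firm must therefore decide whether to keep paying in full while credit lasts or to cut back early, and whether to operate more cautiously as its funds decline.

Chen, Long and Sim (2015) give a framework for such decisions. Their Consumption Shortfall Risk (CSR) criterion builds on Aumann and Serrano (2008) and Brown and Sim (2009). It adds up, over the periods, the riskiness of consumption relative to its target. With unrestricted financing at a common interest rate, they prove the optimality of a financing-at-target (FAT) policy, which defers all risk to the last period. They suggest viewing this as an approximation to more realistic financing. For convex problems with restricted financing, they give an expected utility representation and an algorithm, but no estimate of the optimal value.

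This leaves a natural question: *how much shortfall risk does a credit limit create, and is it still nearly optimal to finance at target for as long as possible?* The benchmark is simple. Take exponential utility, zero interest, and IID cash flows that exceed the target on average. With unlimited credit, the least CSR over $T$ periods equals the riskiness of a single period, whatever $T$ is. One might expect a large fixed credit line to preserve this bound, since the probability of ever exhausting it is exponentially small in its size.

We show that no fixed credit line does so, and we determine the leading term of the growth.

- For the stationary convex problems of Assumption 1 and limits $B$ at least an explicit threshold, the least CSR is $(\kappa+o(1))\log(T/(B+1))$ (Theorem 1). When $\kappa$ is positive, it solves $\int_0^\infty e^{-y}C(\kappa y)\,dy=0$, where $C(A)$ is the best long-run certainty equivalent per period at risk tolerance $A$. A small interest rate $\beta$ replaces $T$ by $\min\{T,1/\beta\}$ (Corollary 1).
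- For the IID cash flows of Assumption 2, which may be unbounded, an integral test decides whether the logarithmic law holds. Normal losses just fail the test and give $\log^2T$, while heavier tails of Weibull type give powers of $T$. The constants are exact (Theorem 2).
- For IID cash flows, meeting the target until credit runs out gives a strictly worse constant when losses are bounded, and a worse order of growth when they are normal (Theorem 3).
- For bounded IID cash flows and a concave utility $u$ with $u'(0)>0$, the least CSR stays bounded exactly when $\int_1^\infty x^{-2}\log^+|u(-x)|\,dx<\infty$ (Theorem 4).

| Net cash flow | Unlimited credit | Fixed limit, least CSR | Fixed limit, target met while credit lasts |
|---|---|---|---|
| Bounded below | constant | $\kappa\log T$ | at least $\kappa'\log T$, with $\kappa'>\kappa$ |
| Normal $(\mu,\sigma^2)$ | $\sigma^2/2\mu$ | $(\sigma^2/4\mu)\log^2T$ | at least $(2\sigma^2/\mu)\sqrt T$ |

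Table 1: Leading terms under Assumption 2, exponential utility and zero interest

We know of no earlier growth estimate for the CSR under restricted financing. The closest methods come from risk sharing. Exponential risk tolerances add across agents (Wilson 1968) and, under unrestricted borrowing and lending, across periods (Smith 1998; see also Fukuda et al. 2007). Our lower bound applies this principle at every intermediate date. Schechtman (1976), Deaton (1991) and Gollier (2002) study borrowing constraints for a given utility function. Under the CSR criterion, the risk tolerances are themselves the decision variables. Haskell et al. (2024) allow targets and credit limits in a general model of capital requirements and derive dynamic programming decompositions.

Several other ideas are borrowed. Meilijson (2009) connects the riskiness index with the adjustment coefficient of ruin theory. Weighted averages of exponential certainty equivalents are characterized by Mu et al. (2024); here a credit limit selects one particular weighting. Our policies use the method of mixtures (Robbins 1970) and a verification argument with a smooth subsolution, in the spirit of Dupuis and Wang (2007). The term *hedging* for early rationing comes from reservoir operation (Draper and Lund 2004).

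Section 2 sets up the model and defines $\kappa$. Section 3 establishes the growth laws. Section 4 discusses their limitations, and Section 5 concludes.

**Notations:** We write $x^+=\max\{x,0\}$, $x^-=(-x)^+$ and $\log^+x=(\log x)^+$. The relation $a_T\sim b_T$ means $a_T/b_T\to1$. Inequalities between random variables hold almost surely, and $\inf\emptyset=\infty$.

# 2 Influence of a credit limit on consumption

We use a stationary version of the model of Chen, Long and Sim (2015). The uncertainties $z_1,z_2,\dots$ are IID. In period $t$, the firm observes its operational state $x_t$, chooses a control $a_t\in\mathcal A(x_t)$, and then observes $z_t$. The state moves to $x_{t+1}=f(x_t,a_t,z_t)$. The *net cash flow* $Y_t=g(x_t,a_t,z_t)$ is the operational cash flow minus the consumption target.

The firm then chooses its *consumption excess* $v_t$, which is consumption minus the target. Except in Corollary 1, the interest rate is zero, so wealth evolves as

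$$W_t=W_{t-1}+Y_t-v_t,\qquad W_0=0.$$

**Definition 1** *A policy specifies $a_t$ as a measurable function of $z_1,\dots,z_{t-1}$, and $v_t\in\mathbb R$ as a measurable function of $z_1,\dots,z_t$. It respects the credit limit $B\ge0$ up to period $T$ if $W_t\ge-B$ for all $t\le T$. It is admissible if, in addition, $W_T=0$.*

For a nondecreasing concave utility $u:\mathbb R\to\mathbb R$ with $u(0)=0$, let

$$\rho_u(v)=\inf\{\alpha>0:\mathbb E[u(v/\alpha)]\ge0\}.$$

The utility based CSR criterion is $\sum_{t\le T}\rho_u(v_t)$, and $\psi^u_T(B)$ denotes its infimum over admissible policies. When $u(x)=1-e^{-x}$, we write $\rho$ and $\psi_T(B)$. In this case $\rho$ is the Aumann–Serrano index.

The certainty equivalent at risk tolerance $A>0$ is $\mathrm{CE}_A(V)=-A\log\mathbb E[e^{-V/A}]$. It is nondecreasing in $V$ and, by Jensen's inequality, in $A$. Hölder's inequality and Fatou's lemma give, respectively, for $A,\alpha>0$,

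$$\mathrm{CE}_{A+\alpha}(V+V')\ge \mathrm{CE}_A(V)+\mathrm{CE}_\alpha(V'),\tag{1}$$

$$\rho(V)\le\alpha\iff \mathrm{CE}_\alpha(V)\ge0.\tag{2}$$

In particular, $\rho$ is nonincreasing and subadditive.

## Two classes of cash flows

Let $C_m(A,x)$ be the supremum of $\mathrm{CE}_A(Y_1+\dots+Y_m)$ over operational policies that start in state $x$.

**Assumption 1** *(Controlled cash flows.) The variable $z_t$ takes finitely many values, and there are constants $M>0$ and $K\ge0$ such that:*

1. *$|g|\le M$;*
2. *$C_m(\cdot,x)$ is concave for all $m$ and $x$;*
3. *$|C_m(A,x)-C_m(A,x')|\le K$ for all $m,A,x,x'$;*
4. *$\liminf_m C_m(A,x_1)/m>0$ for some $A$.*

Condition 2 holds for convex dynamic decision problems, in which the operational policies form a convex set and the total cash flow is concave in the policy. Indeed, (1) and positive homogeneity make $\mathrm{CE}_A(V)$ jointly concave in $(A,V)$.

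Condition 3 holds with $K=0$ when there is a single state, as in a repeated newsvendor problem. It holds with $K=2M$ when the state is the previous control and the control set is fixed, as in capacity adjustment. Condition 4 says that the targets can be exceeded in the long run.

**Assumption 2** *(Exogenous cash flows.) There are no operational decisions, and the $Y_t$ are IID copies of an integrable $Y$ with $\mu=\mathbb E[Y]>0$ and $\mathbb P(Y<0)>0$. Moreover, $\Lambda(\theta)=\log\mathbb E[e^{-\theta Y}]$ is finite for all $\theta>0$.*

Under either assumption, define

$$C(A)=\lim_{m\to\infty}\frac{C_m(A,x_1)}m,\qquad J(c)=\int_0^\infty e^{-y}C(cy)\,dy,\qquad \kappa=\inf\{c>0:J(c)\ge0\}.$$

Thus $C$ is the risk-sensitive average reward of Howard and Matheson (1972). Under Assumption 2 we have $C(A)=-A\Lambda(1/A)$, $C(0+)=\operatorname{ess\,inf}Y$ and $C(\infty)=\mu$, and we set $K=0$.

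**Lemma 1** *Under Assumption 1 or 2, the function $C$ is well defined, concave and nondecreasing, $0<C(\infty)<\infty$, and*

$$|C_m(A,x)-mC(A)|\le K\quad\text{for all }m,A,x.\tag{3}$$

*We have $J<0$ on $(0,\kappa)$ and $J>0$ on $(\kappa,\infty)$, and $\kappa>0$ if and only if $C(0+)<0$. Under Assumption 1, $\kappa$ is finite. Under Assumption 2, it is finite if and only if*

$$\int_1^\infty\Lambda(\theta)\,\theta^{-3}\,d\theta<\infty.\tag{4}$$

**Proof :** Under Assumption 2, (3) follows from independence. Under Assumption 1, conditioning on an initial block of periods shows that $\sup_xC_m(A,x)$ is subadditive in $m$ and $\inf_xC_m(A,x)$ is superadditive. They differ by at most $K$. By Fekete's lemma they have a common growth rate $C(A)$, and $mC(A)$ lies between them. This proves (3). Concavity and monotonicity pass to the limit, and the bounds on $C(\infty)$ follow from the assumptions.

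If $C$ is integrable near zero, then $J$ is finite, concave and nondecreasing, with limit $C(\infty)>0$. Hence $\kappa<\infty$, and concavity makes $J$ strictly positive beyond $\kappa$. Otherwise $J\equiv-\infty$ and $\kappa=\infty$. Integrability is automatic under Assumption 1. Under Assumption 2, the substitution $\theta=1/A$ turns it into (4). Finally, Jensen's inequality gives $C(0+)\le J(c)\le C(c)$, which settles when $\kappa>0$. ■

With unlimited credit, subadditivity gives $\psi_T(\infty)=\inf\rho(Y_1+\dots+Y_T)$, where the infimum is over operational policies. This is the FAT theorem of Chen, Long and Sim. By (2) and (3), this value converges to $\inf\{A>0:C(A)\ge0\}$, which is finite and at most $\kappa$. Under Assumption 2, it equals $\rho(Y)$ for every $T$.

# 3 Optimizing the CSR criterion under a credit limit

Under Assumption 1, let $B_0=M\lfloor K/C(\infty)\rfloor$. This threshold is zero for problems with a single state.

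**Theorem 1** *Under Assumption 1, with exponential utility and zero interest,*

$$\psi_T(B)=(\kappa+o(1))\log\frac{T}{B+1}\qquad\text{as }\frac T{B+1}\to\infty,$$

*uniformly over $B\ge B_0$.*

Propositions 1 and 2 below supply the two halves of the proof.

## A lower bound for all policies

A cash flow received before date $n$ must be absorbed, up to the credit limit, by consumption no later than $n$. Only the risk tolerances of the intervening periods are available for it. The next lemma makes this precise.

**Lemma 2** *Suppose Assumption 1 or 2 holds. Let a policy respect the limit $B$ up to period $T$, with $\rho(v_t)\le\alpha_t$ and $0<\alpha_t<\infty$. Fix a block length $m$, and let $A_{j,n}=\sum_{t=(j-1)m+1}^{nm}\alpha_t$. Then*

$$\sum_{j=1}^n\big(mC(A_{j,n})+K\big)\ge-B\qquad\text{for all }n\le T/m.\tag{5}$$

**Proof :** Let $S_j$ and $V_j$ be the sums of $Y_t$ and of $v_t$ over block $j$, and let $b_j=A_{j,j}$. Then $W_{jm}+V_j=W_{(j-1)m}+S_j$. By (1) and (2), $\mathrm{CE}_{b_j}(V_j)\ge0$. Hence, for every $A>0$,

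$$\mathrm{CE}_A(W_{jm})\le \mathrm{CE}_{A+b_j}(W_{(j-1)m}+S_j)\le \mathrm{CE}_{A+b_j}(W_{(j-1)m})+mC(A+b_j)+K.$$

The first inequality is (1). The second applies (3) conditionally on the history before block $j$. Iterating from $j=n$ down to $j=1$ gives

$$-B\le \mathrm{CE}_A(W_{nm})\le\sum_{j=1}^n\big(mC(A+A_{j,n})+K\big).$$

Let $A\downarrow0$ and use the continuity of $C$ on $(0,\infty)$. ■

**Proposition 1** *Suppose Assumption 1 or 2 holds, and let $0<c<\kappa$. There is a constant $D$, independent of $T$ and $B$, such that every policy respecting the limit $B$ up to period $T$ satisfies*

$$\sum_{t\le T}\rho(v_t)\ge c\log\frac T{B+1}-D.$$

**Proof :** Since $J(c)<0$, monotone convergence gives $\delta\in(0,1)$ with

$$\int_0^\infty e^{-y}C(c(y+\delta))\,dy<-2\delta.\tag{6}$$

Take a positive integer $m\ge K/\delta$, and put $N=\lfloor T/m\rfloor$ and $n_0=\lceil(B+1)/\delta\rceil\le2(B+1)/\delta$. It suffices to show that $\sum_t\alpha_t\ge c\log(T/(mn_0))$ whenever $\alpha_t>\rho(v_t)$ for all $t$. We may assume $n_0\le N$, since otherwise the logarithm is negative.

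If $y$ has the standard exponential distribution, then $\lceil ne^{-y}\rceil$ is uniform on $\{1,\dots,n\}$. Dividing (5) by $mn$ therefore gives

$$\int_0^\infty e^{-y}C\big(A_{\lceil ne^{-y}\rceil,n}\big)\,dy\ge-2\delta,\qquad n_0\le n\le N.\tag{7}$$

Block $j$ contributes to $A_{\lceil ne^{-y}\rceil,n}$ exactly when $j\le n\le je^y$. The sum of $1/n$ over such $n\ge n_0$ is at most $y+1/n_0\le y+\delta$. With $H=\sum_{n=n_0}^N1/n$ and $\bar c=H^{-1}\sum_t\alpha_t$, it follows that

$$\sum_{n=n_0}^N\frac{A_{\lceil ne^{-y}\rceil,n}}{nH}\le\bar c\,(y+\delta).$$

Average (7) with weights $1/(nH)$. As $C$ is concave and nondecreasing, we obtain $\int_0^\infty e^{-y}C(\bar c(y+\delta))\,dy\ge-2\delta$. By (6), $\bar c>c$. Finally, $H\ge\log((N+1)/n_0)\ge\log(T/(mn_0))$. ■

## A hedging policy for convex dynamic decision problems

Inequality (5) allows a different operational policy for each date $n$. The firm, however, needs one policy that protects every date. We obtain it by letting the available funds determine the risk tolerance used in operations.

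Suppose Assumption 1 holds. Fix $c>\kappa$, and put $d=J(c)>0$. Define

$$G(A)=\int_0^\infty e^{-y}C(A+cy)\,dy,\qquad \theta_1=\frac{2(M/c+1)}d,\qquad\eta=\frac1{1+c\theta_1+\theta_1^2},$$

$$\varphi(q)=\max_{\theta\ge0}\big\{\theta G(1/\theta)-\theta(q+c\eta)-\eta\theta^2\big\}-\eta.\tag{8}$$

We read $\theta G(1/\theta)$ and $\theta C(1/\theta)$ as zero at $\theta=0$.

**Lemma 3** *The maximizer $\theta(q)$ in (8) is unique, and $\theta(q)\le M/\eta$ for $q\ge0$. The function $\varphi$ is convex and nonincreasing, and its derivative $-\theta(q)$ is Lipschitz with constant $1/(2\eta)$. Moreover, $\varphi\ge-\eta$, $\varphi(M)=-\eta$, and*

$$\varphi(q)\ge M/c+\theta_1(d/2-q),\tag{9}$$

$$\varphi(q)+\theta q-c\theta\varphi(q)-\theta C(1/\theta)\le-\eta\qquad\text{at }\theta=\theta(q).\tag{10}$$

**Proof :** The function $G$ is concave, and $d\le G\le M$. Writing $G(A)=c^{-1}e^{A/c}\int_A^\infty e^{-r/c}C(r)\,dr$ shows that it is differentiable for $A>0$, with $G-cG'=C$.

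The perspective $\theta G(1/\theta)$ is concave and continuous on $[0,\infty)$. The objective in (8) is therefore strongly concave with modulus $2\eta$. Uniqueness, convexity and the claims about the derivative are then standard properties of convex conjugates. The objective is zero at $\theta=0$ and is at most $\theta(M-q-\eta\theta)$. This gives $\varphi\ge-\eta$, $\varphi(M)=-\eta$ and the bound on $\theta(q)$. Evaluating it at $\theta_1$ gives $\varphi(q)\ge\theta_1(d-q)-1$, which is (9).

If $\theta(q)=0$, then $\varphi(q)=-\eta$ and (10) holds. Otherwise let $A=1/\theta$. The first-order condition $G(A)-AG'(A)=q+c\eta+2\eta\theta$ yields

$$\varphi(q)=G'(A)+\eta\theta^2-\eta\ge G'(A)-\eta.$$

By (8), we also have $\varphi(q)+\theta q\le\theta G(A)-c\eta\theta-\eta$. The left side of (10) is thus at most $\theta\big(G(A)-cG'(A)-C(A)\big)-\eta=-\eta$. ■

We now fix the constants of the policy. Let $m_0=\lfloor K/C(\infty)\rfloor+1$, and choose $A_0$ so that $\delta_0=(m_0C(A_0)-K)/2$ is positive. Put

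$$Q=M+c\max\{\varphi(0),\eta\},\qquad m=\Big\lceil\frac{2M(K+1)}{\eta^2}\Big\rceil,\qquad s_*=\max\Big\{m,\frac{2mQ}d,\frac{2mQ^2}{\eta^2}\Big\},$$

and $k_0=\lceil\max\{1,Ms_*\}/\delta_0\rceil$. None of these depends on $B$ or $T$. Below, $S$ is the total net cash flow of the current block, and its certainty equivalent is conditional on the history before that block. The required operational policies exist by (3).

---

**Algorithm Hedging**

**Start-up.** Run $k_0$ blocks of $m_0$ periods. In each, operate so that $\mathrm{CE}_{A_0}(S)\ge\delta_0$. Set $v_t=S-\delta_0$ in the last period of the block and $v_t=0$ in the others.

**Main phase.** Let $s_0=(B+k_0\delta_0)/M$. For $j=0,1,\dots$, run a block of $m$ periods as follows.

1. Let $U_j$ be the available funds $B+W$ at the start of the block. Put $s_j=s_0+jm$ and $q_j=U_j/s_j$.
2. Set $v_t=-c\varphi(q_j)$ throughout the block.
3. With $\theta=\theta(q_j)$, operate so that $\mathrm{CE}_{1/\theta}(S)\ge mC(1/\theta)-K-1$. If $\theta=0$, operate arbitrarily.

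---

**Proposition 2** *Suppose Assumption 1 holds and $c>\kappa$. There is a constant $D\ge1$ such that, for every $B\ge B_0$, Algorithm Hedging respects the limit $B$ in all periods and satisfies, for all $n$,*

$$\sum_{t\le n}\rho(v_t)\le c\log\Big(1+\frac n{B+1}\Big)+D,\qquad \mathrm{CE}_D(W_n)\ge\frac nD-B-D.\tag{11}$$

**Proof :** *Start-up.* Each block adds at most $A_0$ to the criterion and exactly $\delta_0$ to wealth. Within a block, wealth is never more than $(m_0-1)M=B_0$ below its starting value. The main phase thus starts with $q_0=M$ and $s_0\ge\max\{s_*,(B+1)/M\}$.

*The credit limit.* Suppose $0\le q_j\le Q$. In each period of block $j$, the funds change by $Y_t+c\varphi(q_j)$, which is at most $Q$ in absolute value. If $q_j\le d/2$, then (9) gives $c\varphi(q_j)\ge M$, so the funds do not fall. If $q_j>d/2$, then $U_j>s_jd/2\ge mQ$. In both cases the funds stay nonnegative throughout the block, and $0\le q_{j+1}\le Q$. Induction shows that the limit is respected.

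*A supermartingale.* Write $\theta=\theta(q_j)$. We have

$$s_{j+1}(q_{j+1}-q_j)=S+mc\varphi(q_j)-mq_j,$$

and this quantity is at most $2mQ$ in absolute value. The Lipschitz bound on $\varphi'$ gives

$$s_{j+1}\varphi(q_{j+1})-s_j\varphi(q_j)\le m\big[\varphi(q_j)+\theta q_j-c\theta\varphi(q_j)\big]-\theta S+\frac{m^2Q^2}{\eta s_j}.$$

Let $\mathbb E_j$ denote expectation given the history before the block. Step 3 ensures that $\log\mathbb E_j[e^{-\theta S}]\le-m\theta C(1/\theta)+\theta(K+1)$. By (10) and the choices of $m$ and $s_*$,

$$\log\mathbb E_j\big[e^{s_{j+1}\varphi(q_{j+1})-s_j\varphi(q_j)}\big]\le-m\eta+\frac{M(K+1)}\eta+\frac{m^2Q^2}{\eta s_j}\le0.$$

Since $\varphi(q_0)<0$, we conclude that

$$\mathbb E\big[e^{s_j\varphi(q_j)}\big]\le1\qquad\text{for all }j.\tag{12}$$

*The criterion.* By (2) and (12), $\rho(v_t)\le c/s_j$ in block $j$. The first block contributes at most $cm/s_0\le c$. For $t>m$, the $t$th period of the main phase contributes at most $c/(s_0+t-m)$. The first $n$ periods therefore contribute at most $k_0A_0+c+c\log(1+n/s_0)$. As $s_0\ge(B+1)/M$, the first bound in (11) holds for large $D$.

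*Wealth.* By (9) and (12), $\mathrm{CE}_{1/\theta_1}(U_j)\ge s_jd/2$. Suppose $n'=n-k_0m_0\ge0$, and take $j=\lfloor n'/m\rfloor$. Then $s_j\ge n'$ and $B+W_n\ge U_j-mQ$, so

$$\mathrm{CE}_{1/\theta_1}(W_n)\ge (n-k_0m_0)\,d/2-mQ-B.$$

This also holds when $n'<0$, because $W_n\ge-B$. The second bound in (11) follows for large $D$. ■

**Proof of Theorem 1 :** Fix $c>\kappa$ and run Algorithm Hedging. If $T/(B+1)\ge D^2$, then (11) gives $\mathrm{CE}_D(W_T)\ge0$, that is, $\rho(W_T)\le D$. Replace $v_T$ by $v_T+W_T$. The resulting policy is admissible, and subadditivity gives

$$\psi_T(B)\le c\log\Big(1+\frac T{B+1}\Big)+2D.$$

Letting $c\downarrow\kappa$ gives the upper bound. The lower bound is trivial if $\kappa=0$, and otherwise follows from Proposition 1 as $c\uparrow\kappa$. ■

The policy uses the horizon only for the final settlement. It cuts consumption whenever $q_j\le d/2$, although the firm may then still hold funds proportional to the elapsed time. Its operational risk aversion $\theta(q_j)$ rises as $q_j$ falls.

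**Remark :** Adjusting operations is in general necessary. Consider a problem with a single state and $\kappa>0$. Repeating one control $a$ gives a continuous function $C_a\le C$. Unless $C_a=C$, we have $\int_0^\infty e^{-y}C_a(\kappa y)\,dy<J(\kappa)=0$, and the proof of Proposition 1 gives a constant strictly larger than $\kappa$. A fixed control can thus be asymptotically optimal only if it maximizes the certainty equivalent at every risk tolerance.

Now let borrowing and saving carry a common interest rate $\beta>0$. Following Chen, Long and Sim, we measure $v_t$ and $W_t$ in present value, so that $W_t=W_{t-1}+(1+\beta)^{-t}Y_t-v_t$. A limit of $B$ in current money reads $W_t\ge-(1+\beta)^{-t}B$.

**Corollary 1** *Suppose Assumption 1 holds, and let $\bar T=\min\{T,1/\beta\}$. With exponential utility, the least CSR is $(\kappa+o(1))\log(\bar T/(B+1))$ as $\bar T/(B+1)\to\infty$, uniformly over $B\ge2B_0$.*

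**Proof :** See Appendix. ■

## Unbounded losses

When losses are unbounded, a single period can exhaust any reserve. The growth of the criterion then depends on the tail of the loss distribution.

**Theorem 2** *Suppose Assumption 2 holds, with exponential utility and zero interest, and fix $B\ge0$.*

*(a) We have $\psi_T(B)/\log T\to\kappa\in(0,\infty]$. The limit is finite if and only if (4) holds.*

*(b) Suppose $\Lambda(\theta)\sim\lambda\theta^{1+p}$ as $\theta\to\infty$, where $\lambda>0$ and $p\ge1$. With $\zeta(p)=\sum_{j\ge1}j^{-p}$,*

$$\psi_T(B)\sim\begin{cases}\dfrac{\lambda}{2\mu}\log^2T&\text{if }p=1,\\[2ex]\dfrac p{p-1}\Big(\dfrac{\lambda\zeta(p)}\mu\Big)^{1/p}\,T^{1-1/p}&\text{if }p>1.\end{cases}$$

A normal cash flow has $p=1$ and $\lambda=\sigma^2/2$, which gives the entry in Table 1. The proof rests on an approximate converse to Lemma 2. In this subsection $m=1$, so $A_{k,n}=\alpha_k+\dots+\alpha_n$.

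**Proposition 3** *Suppose Assumption 2 holds. Let $\alpha_1,\alpha_2,\dots$ be positive numbers such that*

$$\liminf_{n\to\infty}\frac1n\sum_{k=1}^nC(A_{k,n})>0\qquad\text{and}\qquad A_{1,n}=o(n/\log n).$$

*Then $\psi_T(B)\le\psi_T(0)\le A_{1,T}+O(1)$.*

**Proof :** For $t\le n$, define

$$Z_t^n=\exp\Big(\sum_{k=1}^t\frac{C(A_{k,n})-Y_k}{A_{k,n}}\Big),\qquad v_t=-\alpha_t\log\sum_{n\ge t}\frac{Z^n_t}{n(n+1)}.$$

Each $Z_t^n$ has mean one and depends only on $Y_1,\dots,Y_t$. The series has mean at most one, so $v_t$ is almost surely finite and $\rho(v_t)\le\alpha_t$.

Exchanging the order of summation gives $\sum_{t\le n}\alpha_t\log Z_t^n=\sum_{k\le n}(C(A_{k,n})-Y_k)$. Keeping only the $n$th term of each series, we get

$$\sum_{t\le n}(Y_t-v_t)\ge\sum_{k\le n}C(A_{k,n})-A_{1,n}\log(n(n+1)).$$

By hypothesis, the right side is at least $-w$ for all $n$, for some constant $w\ge0$.

Choose $A_0$ with $C(A_0)>0$. Precede this policy by $\lceil w/C(A_0)\rceil$ periods in which $v_t=Y_t-C(A_0)$, and then restart the clock. Each of these periods adds at most $A_0$ to the criterion and exactly $C(A_0)$ to wealth. Wealth is now nonnegative at all times, so consuming it in period $T$ does not increase the criterion. ■

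**Proof of Theorem 2 :** *Part (a).* Lemma 1 and Proposition 1 give everything except the upper bound when $\kappa<\infty$. Take $c>\kappa$ and $\alpha_t=c/t$. For $r\in[k,k+1]$, we have $A_{k,n}\ge c\log((n+1)/r)$. Hence

$$\sum_{k\le n}C(A_{k,n})\ge\int_1^{n+1}C\Big(c\log\frac{n+1}r\Big)dr=(n+1)\int_0^{\log(n+1)}e^{-y}C(cy)\,dy.$$

The last integral tends to $J(c)>0$, so Proposition 3 applies.

*Part (b).* Let $h_n=\sum_{j\le n}j^{-p}$ and $\alpha_n^*=(\lambda h_n/(\mu n))^{1/p}$. Both formulas state that $\psi_T(B)\sim\sum_{n\le T}\alpha^*_n$. The risk premium $\Delta(A)=\mu-C(A)$ is nonnegative and nonincreasing. It tends to zero as $A\to\infty$, and $\Delta(A)\sim\lambda A^{-p}$ as $A\downarrow0$.

For the upper bound, fix $\lambda''>\lambda'>\lambda$ and take $\alpha_n=(\lambda''/\lambda)^{1/p}\alpha^*_n$. This sequence is nonincreasing, $n\alpha_n\to\infty$, and $A_{1,n}=o(n/\log n)$. Choose $\hat A>0$ such that $\Delta(A)\le\lambda'A^{-p}$ on $(0,\hat A]$. Then

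$$\sum_{k\le n}\Delta(A_{k,n})\le\sum_{j\le n}\Delta(j\alpha_n)\le\lambda'\alpha_n^{-p}h_n+\sum_{j\le n}\min\{\Delta(\hat A),\Delta(j\alpha_n)\}=\frac{\lambda'}{\lambda''}\mu n+o(n).$$

The last sum is $o(n)$ because its terms are bounded and, for each $\epsilon>0$, tend to zero uniformly over $j\ge\epsilon n$. Apply Proposition 3 and let $\lambda''\downarrow\lambda$.

For the lower bound, take any admissible policy and any finite $\alpha_t>\rho(v_t)$. Lemma 2 gives $\sum_{j\le n}\Delta(A_{n-j+1,n})\le\mu n+B$ for $n\le T$. For $0<\lambda'<\lambda$, there is a constant $K'$ with $\Delta(A)\ge\lambda'A^{-p}-K'$ for all $A>0$. Let $j_n=\lceil n/\log(n+2)\rceil$, so that $j_n=o(n)$ and $h_{j_n}\sim h_n$. Dropping the nonnegative terms with $j>j_n$ yields

$$\lambda'\sum_{j\le j_n}j^{-p}\Big(\frac{A_{n-j+1,n}}j\Big)^{-p}\le\mu n+B+K'j_n.$$

Jensen's inequality for $x\mapsto x^{-p}$, with weights $j^{-p}/h_{j_n}$, now gives

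$$\frac1{h_{j_n}}\sum_{j\le j_n}j^{-p-1}A_{n-j+1,n}\ge\Big(\frac{\lambda'h_{j_n}}{\mu n+B+K'j_n}\Big)^{1/p}.$$

Thus, for every $\epsilon>0$, there is an $n_1$, independent of $T$ and of the policy, such that

$$\frac1{h_n}\sum_{j\le n}j^{-p-1}A_{n-j+1,n}\ge(1-\epsilon)\alpha_n^*,\qquad n_1\le n\le T.\tag{13}$$

Sum (13) over $n$. For given $j$, the variable $\alpha_t$ appears only when $\max\{t,j\}\le n\le t+j-1$, hence for at most $\min\{t,j\}$ values of $n$. With $t'=\max\{t,n_1\}$, its total coefficient is at most

$$\frac1{h_{t'}}\sum_{j\ge1}\min\{t',j\}\,j^{-p-1}\le1+\frac{(t')^{1-p}}{h_{t'}}\le1+\frac{n_1^{1-p}}{h_{n_1}}.$$

This is below $1+\epsilon$ once $n_1$ is large, both for $p=1$ and for $p>1$. Therefore $(1+\epsilon)\sum_t\alpha_t\ge(1-\epsilon)\sum_{n=n_1}^T\alpha_n^*$. Since $\sum_n\alpha_n^*$ diverges and $\epsilon$ is arbitrary, the proof is complete. ■

## Financing at target while credit lasts

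Under Assumption 2, the FAT policy eventually violates any fixed limit with positive probability. The obvious repair is to fall short of the target only when no credit remains. The following class includes this repair and also allows arbitrary consumption above target.

**Definition 2** *An admissible policy is target-first if, for every $t<T$, $v_t<0$ implies $W_t=-B$. We write $\psi^F_T(B)$ for the infimum of $\sum_{t\le T}\rho(v_t)$ over such policies.*

**Theorem 3** *Suppose Assumption 2 holds, with exponential utility and zero interest, and fix $B\ge0$. Let $L=-\operatorname{ess\,inf}Y\in(0,\infty]$ and $\gamma=-\min_{\theta\ge0}\Lambda(\theta)\in(0,\infty)$.*

*(a) We have $\liminf_T\psi_T^F(B)/\log T\ge L/\gamma$. If $L<\infty$, then $L/\gamma>\kappa$.*

*(b) If $Y$ is normal with variance $\sigma^2$, then $\liminf_T\psi_T^F(B)/\sqrt T\ge2\sigma^2/\mu$.*

**Proof :** See Appendix. ■

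As an illustration, let $Y$ equal $1$ with probability $0.6$ and $-1$ otherwise. With unlimited credit, the least CSR is $1/\log1.5\approx2.47$. With a fixed limit it grows as $\kappa\log T$, and numerical integration gives $\kappa\approx7.5$. For target-first policies, the coefficient is at least $L/\gamma\approx49$.

## General utility functions

We finally ask which utility based criteria can be kept bounded under a fixed limit. Let $\ell(x)=-u(-x)$, for $x\ge0$, be the disutility of a shortfall.

**Theorem 4** *Suppose Assumption 2 holds with $Y$ bounded, the interest rate is zero, and $B\ge0$ is fixed. Let $u$ be nondecreasing and concave, with $u(0)=0$, and differentiable at zero with $u'(0)>0$. Put $R_T=\sum_{t=1}^T1/\ell^{-1}(e^t)$. There is a constant $D>0$ such that*

$$R_T/D-D\le\psi_T^u(B)\le DR_T\qquad\text{for all }T.$$

*In particular, $\psi_T^u(B)$ is bounded in $T$ if and only if $\int_1^\infty x^{-2}\log^+\ell(x)\,dx<\infty$.*

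**Proof :** See Appendix. ■

Polynomial disutilities thus give a bounded criterion, and a disutility growing like $e^{x^2}$ gives order $\sqrt T$. The Aumann–Serrano index lies at the boundary, where the integral diverges logarithmically.

# 4 Limitations and discussions

### Leading terms

The results describe long horizons. The constants in Algorithm Hedging were chosen to keep the proof short, and we make no claim about its performance over a few periods. For general utilities, we obtain only the order of growth.

### Convexity and tails

Both halves of Theorem 1 use the concavity of $C$. We have not determined the constant for nonconvex operations. Unbounded losses and general utilities are treated only for exogenous IID cash flows, a fixed limit and zero interest.

### The financing model

Borrowing and saving rates are equal, and consumption has no floor. A floor only removes policies, so all the lower bounds remain valid with one. The policies behind the upper bounds may violate it. As in Chen, Long and Sim (2015), the criterion is evaluated at the start of the horizon and the firm commits to its policy.

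# 5 Conclusions

Under the exponential CSR criterion, a credit limit changes the order of the optimal value. In the stationary zero-interest models studied here, whenever $\kappa>0$, the risk is bounded with unlimited credit but diverges under every limit that is sublinear in the horizon. For IID cash flows that are bounded below or normal, financing at target until credit runs out is not asymptotically optimal. The firm does better by accepting shortfalls while it still has funds.

# References

Aumann, R. J., R. Serrano. 2008. An economic index of riskiness. *Journal of Political Economy*, **116**, 810–836.

Brown, D. B., M. Sim. 2009. Satisficing measures for analysis of risky positions. *Management Science*, **55**, 71–84.

Chen, L. G., D. Z. Long, M. Sim. 2015. On dynamic decision making to meet consumption targets. *Operations Research*, **63**, 1117–1130.

Deaton, A. 1991. Saving and liquidity constraints. *Econometrica*, **59**, 1221–1248.

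Dembo, A., O. Zeitouni. 1998. *Large Deviations Techniques and Applications*, 2nd ed. Springer, New York.

Draper, A. J., J. R. Lund. 2004. Optimal hedging and carryover storage value. *Journal of Water Resources Planning and Management*, **130**, 83–87.

Dupuis, P., H. Wang. 2007. Subsolutions of an Isaacs equation and efficient schemes for importance sampling. *Mathematics of Operations Research*, **32**, 723–757.

Fukuda, K., A. Inoue, Y. Nakano. 2007. Optimal intertemporal risk allocation applied to insurance pricing. arXiv:0711.1143.

Gollier, C. 2002. Time diversification, liquidity constraints, and decreasing aversion to risk on wealth. *Journal of Monetary Economics*, **49**, 1439–1459.

Haskell, W. B., A. Gupta, S. Shao. 2024. Dynamic capital requirements for Markov decision processes. arXiv:2401.06020.

Howard, R. A., J. E. Matheson. 1972. Risk-sensitive Markov decision processes. *Management Science*, **18**, 356–369.

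Meilijson, I. 2009. On the adjustment coefficient, drawdowns and Lundberg-type bounds for random walk. *Annals of Applied Probability*, **19**, 1015–1025.

Mu, X., L. Pomatto, P. Strack, O. Tamuz. 2024. Monotone additive statistics. *Econometrica*, **92**, 995–1031.

Robbins, H. 1970. Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*, **41**, 1397–1409.

Schechtman, J. 1976. An income fluctuation problem. *Journal of Economic Theory*, **12**, 218–241.

Smith, J. E. 1998. Evaluating income streams: a decision analysis approach. *Management Science*, **44**, 1690–1708.

Wilson, R. 1968. The theory of syndicates. *Econometrica*, **36**, 119–132.

# Appendix

## Proof of Corollary 1

Choose $A_0$ with $C(A_0)>0$. Fix $\epsilon\in(0,1/3)$ with $\epsilon M<C(A_0)$, and let $n=\lfloor\epsilon\bar T\rfloor$. For $t\le n$, we have $1-\epsilon\le(1+\beta)^{-t}\le1$, and therefore

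$$Y_t-\epsilon M\le(1+\beta)^{-t}Y_t\le Y_t+\epsilon M.$$

The zero-interest models with cash flows $Y_t\pm\epsilon M$ satisfy Assumption 1, with $J$ replaced by $J\pm\epsilon M$. By the sign properties in Lemma 1, their constants $\kappa_\pm$ tend to $\kappa$ as $\epsilon\downarrow0$.

*Lower bound.* Any admissible policy respects the limit $B$ up to period $n$ in the model with cash flows $Y_t+\epsilon M$. By Proposition 1, its criterion is at least $c\log(\bar T/(B+1))-O(1)$ for each $c\in(0,\kappa_+)$.

*Upper bound.* For small $\epsilon$, the threshold of the model with cash flows $Y_t-\epsilon M$ is $(1+\epsilon)B_0$, which is at most $(1-\epsilon)B$. Run Algorithm Hedging for that model for $n$ periods, with limit $(1-\epsilon)B$ and any $c>\kappa_-$. Enlarge $D$ in (11) so that $DM\ge1$.

True wealth is at least the wealth in that model, so the true limit is respected. When $\bar T/(B+1)$ is large, (11) gives $\mathrm{CE}_D(W_n)\ge n/(2D)$. Add $W_n-n/(2D)$ to $v_n$. This adds at most $D$ to the criterion and leaves wealth exactly $n/(2D)$. The criterion so far is at most $c\log(\bar T/(B+1))+O(1)$.

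Let $k=\lfloor n/(4DM)\rfloor$. Split the remaining $T-n\ge n$ periods into blocks whose lengths lie between $k$ and $2k$. In a block of length $k'$, operate so that the undiscounted total $S$ satisfies $\mathrm{CE}_{A_0}(S)\ge k'C(A_0)-K-1$. Set $v_t=0$ except in the last period of the block, where $v_t$ is the present value of the block's net cash flows. Wealth never falls below $n/(2D)-2kM\ge0$.

If the block follows period $t$, that present value is at least $(1+\beta)^{-t}(S-\epsilon Mk')$, because $k'\le n$. For large $k$, its riskiness is therefore at most $(1+\beta)^{-t}A_0$. These blocks contribute in total at most

$$A_0\min\{T/k,\ 1+1/(k\beta)\}\le A_0(1+\bar T/k)=O(1).$$

Consuming the remaining wealth in period $T$ does not increase the criterion. All $O(1)$ terms are independent of $T$, $B$ and $\beta$. Letting $c\to\kappa_\pm$ and then $\epsilon\downarrow0$ completes the proof. ■

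## Proof of Theorem 3

Write $U_t=B+W_t$ and $S_t=Y_1+\dots+Y_t$. Under a target-first policy, $U_t\le(U_{t-1}+Y_t)^+$ for $t<T$. By induction, $U_t=0$ whenever $S_t\le-B$ and all the sums $Y_k+\dots+Y_t$, for $k\le t$, are nonpositive.

If $S_t\le-B$, then some cyclic shift of $(Y_1,\dots,Y_t)$ has this property: end the shift at an index that minimizes $S_1,\dots,S_t$. All shifts have the same law, so

$$\mathbb P(U_t=0)\ge\mathbb P(S_t\le-B)/t.$$

Cramér's theorem (Dembo and Zeitouni 1998, Theorem 2.2.3) states that $\liminf_t t^{-1}\log\mathbb P(S_t/t\in O)\ge-\inf_OI$ for open sets $O$, where $I(x)=\sup_{\theta\in\mathbb R}\{-\theta x-\Lambda(\theta)\}$. Here $I(0)=\gamma$, since $\mu>0$. Also, $I$ is continuous at zero, since $Y$ takes both signs. Taking $O=(-\infty,-\epsilon)$ and letting $\epsilon\downarrow0$ gives $\mathbb P(U_t=0)\ge e^{-(\gamma+o(1))t}$, uniformly over target-first policies and horizons.

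On the event $U_t=0$, we have $v_{t+1}\le Y_{t+1}$. If $\rho(v_{t+1})\le\alpha$ with $\alpha>0$, independence gives $1\ge\mathbb P(U_t=0)\,e^{\Lambda(1/\alpha)}$. Hence

$$\Lambda(1/\alpha)\le(\gamma+o(1))\,t.\tag{14}$$

For $0<L'<L$, we have $\Lambda(\theta)\ge L'\theta+\log\mathbb P(Y\le-L')$. Thus (14) implies $\rho(v_{t+1})\ge(L'/\gamma-o(1))/t$. Summing over $t$ and letting $L'\uparrow L$ proves the bound in (a).

In the normal case, $\Lambda(\theta)=\sigma^2\theta^2/2-\mu\theta$ and $\gamma=\mu^2/(2\sigma^2)$. Then (14) implies $\rho(v_{t+1})\ge(1-o(1))\sigma^2/(\mu\sqrt t)$, and summing proves (b).

It remains to show that $\kappa<L/\gamma$ when $L<\infty$. Let $1/A^*$ minimize $\Lambda$, so that $C(A^*)=\gamma A^*$. Since $C$ is concave and nondecreasing with $C(0+)=-L$,

$$C(A)\ge-L+(L/A^*+\gamma)\min\{A,A^*\}.$$

Put $c=L/\gamma$ and $r=A^*/c$. Integrating this inequality gives

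$$J(c)\ge L\Big[\Big(1+\frac1r\Big)(1-e^{-r})-1\Big]=\frac Lr\big[1-(1+r)e^{-r}\big]>0.$$

By continuity of $J$, $\kappa<c$. ■

## Proof of Theorem 4

Let $|Y|\le M$. The function $\ell$ is convex, strictly increasing and unbounded, with $\ell(0)=0$. So $\xi(s)=\ell^{-1}(e^s)$ is positive and increasing. By concavity and $u(0)=0$, we have $\mathbb E[u(v/\alpha)]\ge0$ for every $\alpha>\rho_u(v)$.

*Lower bound.* Take an admissible policy with a finite criterion, and set $\alpha_t=\rho_u(v_t)+t^{-2}$. We claim that $\mathbb E[v_t^+]\le B+tM$ and $\mathbb E[v_t]\ge0$. If this holds before period $t$, then $\mathbb E[W_{t-1}]\le(t-1)M$. The first inequality then follows from $v_t^+\le B+W_{t-1}+M$, and the second from $u(x)\le u'(0)x$. This proves the claim by induction. Consequently,

$$\mathbb E[\ell(v_t^-/\alpha_t)]\le\mathbb E[u(v_t^+/\alpha_t)]\le u'(0)(B+tM)t^2.$$

Choose $\delta>0$ with $\pi=\mathbb P(Y\le-\delta)>0$, and let $E_t=\{Y_1\le-\delta,\dots,Y_t\le-\delta\}$. Choose a positive integer $k$ with $u'(0)(B+tM)t^2\pi^{-t}\le e^{kt}$ for all $t\ge1$. For $t\le n$, independence and Jensen's inequality give

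$$\mathbb E[v_t^-\mid E_n]=\mathbb E[v_t^-\mid E_t]\le\alpha_t\,\xi(kt).$$

On $E_n$, the credit limit forces $\sum_{t\le n}v_t^-\ge\delta n-B$. Hence $\sum_{t\le n}\alpha_t\xi(kt)\ge\delta n-B$ for all $n\le T$. Summation by parts against the decreasing sequence $1/\xi(kt)$ yields

$$\sum_{t\le T}\alpha_t\ge\delta\sum_{t\le T}\frac1{\xi(kt)}-\frac B{\xi(k)}\ge\frac\delta k\,(R_T-R_k)-\frac B{\xi(k)}.$$

Since $\sum_t t^{-2}<2$, the lower bound follows.

*Upper bound.* Now let $\delta=\mu/2$. We have $\rho_u(Y-\delta)<\infty$, because $\alpha\,\mathbb E[u((Y-\delta)/\alpha)]\to u'(0)\delta>0$ as $\alpha\to\infty$. By setting $v_t=Y_t-\delta$ for a fixed number of periods, the firm can therefore reach an arbitrarily large sure wealth $w$ at a cost independent of $T$.

Restart the clock, and take $v_t=\min\{\delta,W_{t-1}+Y_t\}$. Then $W_t\ge0$ and $v_t\ge-M$. Moreover, $v_t<\delta$ implies $w+Y_1+\dots+Y_t<t\delta$. By Hoeffding's inequality, this event has probability at most $e^{-t\delta^2/(2M^2)}\le e^{-2t/k}$, where now $k=\lceil4M^2/\delta^2\rceil$. With $\alpha_t=M/\xi(t/k)$, we obtain

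$$\mathbb E[u(v_t/\alpha_t)]\ge(1-e^{-2t/k})\,u(\delta/\alpha_1)-e^{-t/k}.$$

The right side is nonnegative for all $t$ beyond some $t_0$ that does not depend on $w$. Choose $w\ge t_0(M+\delta)$, so that $v_t=\delta$ surely for $t\le t_0$. Consume the remaining wealth in the last period. The criterion is then at most

$$O(1)+M\sum_{t\le T}\frac1{\xi(t/k)}\le O(1)+Mk\Big(\frac1{\xi(0)}+R_T\Big).$$

As $R_T\ge R_1>0$, this is at most a constant multiple of $R_T$.

*The integral test.* By Tonelli's theorem,

$$\sum_{t\ge1}\frac1{\xi(t)}=\sum_{t\ge1}\int_{\xi(t)}^\infty\frac{dx}{x^2}=\int_{\xi(1)}^\infty\frac{\lfloor\log\ell(x)\rfloor}{x^2}\,dx.$$

This is finite if and only if $\int_1^\infty x^{-2}\log^+\ell(x)\,dx<\infty$. ■
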